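# How Well Can Sensor Noise Hide a Temporal Secret? Optimal Leakage Rates for Language-Based Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Information-theoretic opacity measures how well an agent in a Markov decision process (MDP) hides a secret from a noisy observer. We ask how the least achievable leakage depends on the horizon $T$ and on the automaton that defines the secret. Suppose that the agent can wait between events and that the sensor raises false alarms. Then every regular property of the event sequence falls into one of three decidable classes: its leakage vanishes at most quasi-polynomially fast, as a stretched exponential, or exponentially. The last class consists of the properties that linear temporal logic cannot express. In the middle class the exponent lies between $1/4$ and $1/2$, and both numbers are optimal. A single "until" leaks $\exp(-\Theta(T^{1/4}))$ bits. If the sensor only misses events, the leakage vanishes exactly for the secrets that unary temporal logic cannot express. All lower bounds hold in every MDP and for all history-dependent policies.

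**Index Terms**—Opacity, information leakage, Markov processes, temporal logic, finite monoids.

## I. INTRODUCTION

A controlled system is opaque if an observer who knows the model and the policy still cannot infer a designated secret. Shi, Udupa, Dorothy, Han and Fu [1], building on [2], measure opacity in an MDP by the conditional entropy of the secret. They specify secrets by automata or by linear temporal logic over finite traces (LTL$_f$), and they compute locally optimal policies for a given horizon. In their experiments, these policies take advantage of sensor noise.

This raises a question that no computation at a fixed horizon answers: *which secrets can noise hide, and how long does hiding take?* The four-state automaton in [1, Sec. VI] already shows that the answer depends on the secret. It records whether a goal is reached, and whether it is reached before any secret state. We will see that neither fact can be hidden from a sensor that merely misses some of these visits. If the sensor also raises false alarms, however rarely, both facts can be hidden, at very different speeds (Table I).

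| Secret | Missed events only | With false alarms |
|---|---|---|
| $a$ occurs ($\Diamond a$) | $\Theta(1)$ | $\Theta(1/T)$ |
| the first event is $a$ ($\neg b\,\mathsf U\,a$) | $\Theta(1)$ | $\exp(-\Theta(T^{1/4}))$ |
| two successive events are $a$ | $\Theta(1/T)$ if $p>1/2$ | $\exp(-T^{\Theta(1)})$ |
| $a$ occurs an odd number of times | $\exp(-\Theta(T))$ | $\exp(-\Theta(T))$ |

*Table I. Optimal leakage with two events $a,b$. Here $p$ is the detection probability.*

We classify all regular secrets for both kinds of sensor. The main step is a gap theorem. If the syntactic monoid of a secret contains an until-like pattern, which we call a switch, false alarms let the agent reach leakage $\exp(-cT^{1/4})$. For an LTL$_f$ secret without this pattern, no policy gets below $\exp(-\mathrm{polylog}\,T)$. The proof shows that a reversible counter-free automaton can be tracked by a polynomial of quasi-polynomial weight.

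**Related work:** Work on probabilistic opacity [3] and on synthesis with private specifications [4] studies decision problems for a given system. We know of no earlier result on leakage rates as a function of a temporal secret.

Hiding a parity behind noise goes back to Wyner [5]. Bogdanov et al. [6] relate secret sharing with a prescribed decoder to polynomial approximation. Our complex-analytic tests follow the analysis of population recovery [7]–[9]. Our policy for a switch is a noisy version of Beigel's argument for ODD-MAX-BIT [10], in the dual form studied by Thaler [11], with interpolation nodes as in Špalek [12].

The closest classification is the quantum query trichotomy of Aaronson, Grier and Schaeffer [13]. For other trichotomies of regular languages, see [14], [15]. The bound $\exp(-\tilde O(\sqrt T))$ for LTL$_f$ secrets is a short consequence of [13]. However, all our LTL$_f$ secrets belong to one class there, so [13] does not detect the gap. Lemma 6 is modeled on the description of block-group languages by products of group languages [16], and it uses left and right descents as in Klíma [17].

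## II. PRELIMINARY AND PROBLEM FORMULATION

### A. Preliminaries

**Notation:** The empty word is $\varepsilon$. Positive constants $c,C$ may change between occurrences and do not depend on $T$. Asymptotic bounds are asserted for large $T$.

Consider a finite labeled MDP with states $S_t$ and labeling function $L$. The observer receives $Y=O_{[0:T]}$. Given the states, the $O_t$ are independent with laws $E(\cdot|S_t)$ on a finite set $\mathcal O$. As in [1], a policy may randomize and may use all past states and actions, but it does not see $Y$.

We write $\circ$ for the empty label. The other labels are *events*, and they form the alphabet $\Sigma$. Put $\Sigma_\circ=\Sigma\cup\{\circ\}$. Deleting every $\circ$ from a label sequence gives its *event word*.

**Definition 1.** A sensor is *informative* if for each $a\in\Sigma$ there is $\hat a:\mathcal O\to\mathbb R$ such that
$$\textstyle\sum_oE(o|s)\hat a(o)=\mathbf 1[L(s)=a]\quad\text{for all states }s.$$
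A *false-alarm sensor* is an informative sensor with all $E(o|s)>0$. A *miss-only sensor* reports each event with probability $p\in(0,1)$ and otherwise reports a null symbol, as it always does on $\circ$.

The grid-world sensor of [1] is miss-only when states are labeled by sensor range. A miss-only sensor is informative, with $\hat a(o)=\mathbf 1[o=a]/p$. Mixing it with uniform noise, at any rate in $(0,1)$, gives a false-alarm sensor.

### B. Problem Statement

A *secret* is a regular language $\mathcal L$ with $\emptyset\ne\mathcal L\ne\Sigma^*$. Let $Z_T$ indicate that the event word up to time $T$ lies in $\mathcal L$. This is the last-state secret of [1] on the product with an automaton that loops on $\circ$, as the automaton in [1] does.

**Problem 1.** Determine the rate of decay of the *optimal leakage*
$$\Lambda_T=\inf_\pi\Lambda_T(\pi),\qquad \Lambda_T(\pi)=1-H(Z_T|Y;\pi).$$

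We impose no reward constraint. Adding one can only increase $\Lambda_T$. The following assumption is used only for upper bounds.

**Assumption 1 (The agent can wait).** The initial state $s_0$ is deterministic and has label $\circ$. There is $\tau\ge1$ such that, for each $a\in\Sigma\cup\{\varepsilon\}$, some policy almost surely leads from $s_0$ to $s_0$ in exactly $\tau$ steps with event word $a$.

Let $\eta:\Sigma^*\to\mathsf M$ be the syntactic morphism of $\mathcal L$, and put $\eta(\circ)=1$. Thus $\mathsf M$ is a finite monoid, and $\eta(w)=\eta(w')$ exactly when $uwv\in\mathcal L\Leftrightarrow uw'v\in\mathcal L$ for all $u,v$.

**Definition 2.**

1. $\mathcal L$ is *temporal* if $x^k=x^{k+1}$ for all $x\in\mathsf M$ and all large $k$.
2. $\mathcal L$ is *unary* if $\eta(zuz)=\eta(z)$ whenever $\eta(z)$ is idempotent and every letter of $u$ occurs in $z$.
3. $\mathcal L$ has a *switch* if there are $x\ne x'$ and $s,s'$ in $\mathsf M$ that satisfy
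$$xs=x's=x,\qquad xs'=x's'=x',\tag{1}$$
or the same equations with all products reversed.

All three properties can be read off $\mathsf M$. Temporal is equivalent to star-free, to first-order definable, and to LTL$_f$-definable [18]. Unary secrets form the class DA, which is defined by formulas whose only temporal operators are strict "eventually" and its past counterpart [19]. Monoids without a switch are known as block groups. The secret $\neg b\,\mathsf U\,a$ has a reversed switch, with $x=s=\eta(a)$ and $x'=s'=\eta(b)$.

**Theorem 1.** Under Assumption 1, for every false-alarm sensor:

1. If $\mathcal L$ is temporal and has no switch, then $\exp(-\ln^CT)\le\Lambda_T\le C/T$.
2. If $\mathcal L$ is temporal and has a switch, then $\exp(-\sqrt T\ln^CT)\le\Lambda_T\le\exp(-cT^{1/4})$.
3. If $\mathcal L$ is not temporal, then $\Lambda_T=\exp(-\Theta(T))$.

The lower bounds hold for every informative sensor and every MDP.

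**Theorem 2.** Consider a miss-only sensor. If $\mathcal L$ is unary, then $\Lambda_T\ge c(\mathcal L,p)>0$ for every MDP and every $T$. Under Assumption 1, all other secrets have $\Lambda_T=O(1/T)$, and $\Lambda_T=\exp(-\Theta(T))$ if and only if $\mathcal L$ is not temporal.

The upper bounds are Propositions 1–3, and the lower bounds are Propositions 4–6. Section VI addresses sharpness. Throughout, $\sigma=2Z_T-1$.

**Lemma 1.** Let $b=\mathbb E[\sigma|Y]$. Then $\frac12\mathbb Eb^2\le\Lambda_T(\pi)\le\mathbb Eb^2$. Hence every complex statistic $V(Y)$ satisfies
$$|\mathbb E[\sigma V]|^2\le2\Lambda_T(\pi)\,\mathbb E|V|^2.\tag{2}$$

*Proof.* Expanding the binary entropy gives $\Lambda_T(\pi)=\mathbb E\sum_{j\ge1}b^{2j}/(2j(2j-1)\ln2)$. The coefficients sum to one, and the first exceeds $1/2$. For (2), apply Cauchy–Schwarz to $\mathbb E[\sigma V]=\mathbb E[bV]$. ∎

## III. SYNTHESIZING ASYMPTOTICALLY OPAQUE POLICIES

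Assumption 1 is in force in this section. A *slot* is one of its $\tau$-step excursions, and it is *idle* if it has no event. A *schedule* is a sequence of slots. A random schedule is implemented by the policy that uses its conditional action probabilities.

For a signed measure $\nu$ on schedules of equal length, $\mathrm{Obs}\,\nu$ is the induced signed measure on observations. Products of measures denote concatenation, and $\|\mathrm{Obs}(\cdot)\|_1$ is multiplicative.

**Lemma 2.** Fix words $u,v$. Let $\nu_0,\nu_1$ be nonnegative measures of mass at least one on schedules of $n$ slots. Suppose that $uwv\in\mathcal L$ for all event words $w$ of one measure and for none of the other. Then, for $T\ge\tau(n+|uv|)$,
$$\Lambda_T\le\|\mathrm{Obs}(\nu_0-\nu_1)\|_1 .$$
If both masses equal one, then also $\Lambda_T\le\chi^2(\mathrm{Obs}\,\nu_1\|\mathrm{Obs}\,\nu_0)$.

*Proof.* Normalizing the measures at most doubles the distance. Execute $u$, then a schedule drawn from $\nu_0$ or $\nu_1$ according to a fair coin, then $v$, and then idle. With $P_i=\mathrm{Obs}\,\nu_i$, we have $\mathbb Eb^2=\frac12\sum(P_0-P_1)^2/(P_0+P_1)$. Apply Lemma 1. ∎

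Suitable $u,v$ exist whenever $\eta$ is constant on each support and the two values differ.

A *block* is a possibly random schedule of fixed length. Take a background block and a special block of equal length, with observation laws $P_0,P_1$ such that $\chi^2(P_1\|P_0)\le\rho^2<\infty$. Let $[\ell]$ be the law of a sequence of $n$ blocks, of which a uniformly random set of $\ell$ are special.

**Lemma 3.** We have $\chi^2(\mathrm{Obs}[1]\,\|\,\mathrm{Obs}[0])\le\rho^2/n$. If $m\le n$ and $\sum_{\ell=0}^m\lambda_\ell f(\ell)=0$ for all polynomials $f$ of degree at most $k$, then
$$\Big\|\mathrm{Obs}\sum_\ell\lambda_\ell[\ell]\Big\|_1\le\|\lambda\|_1\sum_{j=k+1}^m\Big(\frac{e\rho m}{\sqrt{jn}}\Big)^j .$$

*Proof.* Let $\xi_i$ be $P_1/P_0-1$, evaluated on block $i$. The density of $\mathrm{Obs}[\ell]$ with respect to $\mathrm{Obs}[0]$ is
$$\sum_j\binom\ell j\binom nj^{-1}\sum_{|J|=j}\ \prod_{i\in J}\xi_i .$$
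The products are orthogonal, so the $j$-th term has $L^2$ norm at most $\binom\ell j\binom nj^{-1/2}\rho^j$. This proves the first claim. In the second, the terms with $j\le k$ cancel. For the others, use $\binom mj\le(em/j)^j$ and $\binom nj\ge(n/j)^j$. ∎

**Proposition 1.** $\Lambda_T=O(1/T)$ for every secret under a false-alarm sensor, and for every non-unary secret under a miss-only sensor.

*Proof.* Since $\mathcal L$ is nontrivial, some words $uv$ and $uav$ differ in membership. For a false-alarm sensor, take an idle slot as background and an $a$-slot as the special block.

For a miss-only sensor, take $z,u$ that violate Definition 2(2). The background block executes $z^{|u|+2}$. This word contains $zuz$ as a subsequence, and the special block replaces all other events by idle slots. Omitted events could have been missed, so $P_1\ll P_0$. The event words of $[0]$ and $[1]$ have the distinct values $\eta(z)$ and $\eta(zuz)$.

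In both cases, apply Lemmas 2 and 3 to $[0]$ and $[1]$. ∎

**Proposition 2.** Under a false-alarm sensor, a secret with a switch has $\Lambda_T\le\exp(-cT^{1/4})$.

*Proof.* For polynomials $f$ of degree at most $k$, Lagrange interpolation expresses $f(0)$ through the values at $1$ and at $9i^2$, $1\le i\le k$. The weight of the node $1$ is positive. The weight of $9i^2$ has modulus
$$\frac1{9i^2-1}\cdot\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le\frac1{4i^2}.$$
Thus the negative weights have total modulus less than $1/2$.

Assume (1). Execute a word of value $x$, followed by $k$ stages of $n=Ck^3$ blocks each. The background is idle. The special block has value $s'$ in odd stages and $s$ in even stages.

In stage $j$, let $\nu_j^+$ and $\nu_j^-$ be the combinations of the $[\ell]$ given by the positive weights and by the moduli of the negative weights. Their schedules contain at least one special block. The mass of $\nu_j^+$ is between $1$ and $3/2$, and that of $\nu_j^-$ is at most $1/2$. Write $\mathbf 1$ for an idle stage. For large $C$, Lemma 3 gives
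$$\|\mathrm{Obs}(\mathbf 1-\nu_j^++\nu_j^-)\|_1\le3\cdot2^{-k}.$$

Put $\omega_j=\nu_1^-\cdots\nu_j^-$, and pad all products with idle stages. Telescoping gives
$$\sum_{j=1}^k(-1)^{j-1}\omega_{j-1}(\mathbf 1-\nu_j^++\nu_j^-)=\nu_0-\nu_1+(-1)^{k-1}\omega_k,$$
where
$$\nu_0=\mathbf 1+\sum_{j\text{ even}}\omega_{j-1}\nu_j^+,\qquad\nu_1=\sum_{j\text{ odd}}\omega_{j-1}\nu_j^+ .$$
Hence $\|\mathrm{Obs}(\nu_0-\nu_1)\|_1\le7\cdot2^{-k}$. By (1), the final value is $x$ under $\nu_0$ and $x'$ under $\nu_1$. The schedules have $O(k^4)$ slots, so Lemma 2 gives the claim. For a reversed switch, reverse the order of the stages and put the word of value $x$ last. ∎

**Proposition 3.** Under either kind of sensor, a non-temporal secret has $\Lambda_T\le e^{-cT}$.

*Proof.* For some word $g$, the element $\eta(g)$ generates a cyclic group of order $k\ge2$. Execute $g$ and then $g^{i_1},\dots,g^{i_n}$, each padded to a common length. Draw $(i_j)$ uniformly from $\{0,\dots,k-1\}^n$, conditioned on having sum $0$, or respectively $1$, modulo $k$. The resulting values are $\eta(g)\ne\eta(g^2)$.

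Some observation of a block has probability at least $\kappa>0$ for every value of $i_j$. Each block can therefore be regarded as erased, independently, with probability $\kappa$. If any block is erased, the remaining exponents are uniform under both conditions. The total variation distance is thus at most $(1-\kappa)^n$. ∎

## IV. LEAKAGE GUARANTEES FROM UNBIASED TESTS

Let $X_{t,a}$ indicate that position $t$ carries the event $a$. Every function on $\Sigma_\circ^n$ has a unique expansion $g=\sum_{\mathsf m}c_{\mathsf m}\mathsf m$, in which each monomial $\mathsf m$ is a product of variables $X_{t,a}$ at distinct positions.

Take $n=T+1$. Replacing each $X_{t,a}$ by $\hat a(O_t)$ gives a statistic $\hat g$ whose conditional mean, given the states, is $g$. Let $B=\max_{a,o}|\hat a(o)|$. If $\sigma g\ge1/3$ on all label sequences, then (2) gives
$$\Lambda_T\ge\tfrac1{18}\Big(\sum_{\mathsf m}|c_{\mathsf m}|B^{\deg\mathsf m}\Big)^{-2}.\tag{3}$$

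**Proposition 4.** Under an informative sensor, $\Lambda_T\ge e^{-CT}$. If $\mathcal L$ is temporal, then $\Lambda_T\ge\exp(-\sqrt T\ln^CT)$.

*Proof.* If $g$ takes values in $[-1,1]$, Möbius inversion gives $|c_{\mathsf m}|\le2^{\deg\mathsf m}$. The first claim follows from (3) with $g=\sigma$.

Adding the letter $\circ$ does not change $\mathsf M$, so a temporal secret defines a star-free language over $\Sigma_\circ$. Every star-free language has a quantum algorithm with error at most $1/3$ that makes $\tilde O(\sqrt n)$ queries [13]. Its acceptance probability $f$ has degree at most twice the number of queries [20]. Apply (3) to $2f-1$. ∎

**Proposition 5.** Under a miss-only sensor, a unary secret has $\Lambda_T\ge c(\mathcal L,p)>0$.

*Proof.* By Schützenberger's theorem [19], $\mathcal L$ is a finite disjoint union of products $U=\Sigma_0^*a_1\Sigma_1^*\cdots a_k\Sigma_k^*$, with $\Sigma_i\subseteq\Sigma$, in which every word has at most one factorization. For such a product, define
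$$G_U(w;z)=\sum_{w=u_0a_1u_1\cdots a_ku_k}z^{\,d_0+\dots+d_k},$$
where $d_i$ counts the letters of $u_i$ outside $\Sigma_i$. Then $G_U(w;0)=\mathbf 1[w\in U]$. If $\tilde w$ retains each letter of $w$ independently with probability $q$, then
$$\mathbb E\,G_U(\tilde w;z)=q^kG_U(w;1-q+qz).\tag{4}$$
At $z=0$ the left side is at most one, for every $q$. Since the coefficients are nonnegative, it follows that
$$|G_U(w;z)|\le(1-|z|)^{-k}\quad\text{for all }w\text{ and }|z|<1.\tag{5}$$

For a given policy, let $D(z)=\mathbb E[\sigma(2\sum_UG_U(w;z)-1)]$, where $w$ is the event word. Then $D(0)=1$. The observer sees $\tilde w$ with $q=p$. So (2), (4) and (5) give
$$|D(1-p+pz)|\le C\sqrt{\Lambda_T(\pi)}\qquad\text{for }|z|\le1/2.$$

Suppose that $\Lambda_T(\pi)\to0$ along some sequence of MDPs, horizons and policies. By (5) and Montel's theorem, a subsequence of the functions $D$ converges to an analytic function on the unit disk. The limit equals $1$ at the origin and vanishes on a disk around $1-p$, which is impossible. ∎

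## V. LEAKAGE GUARANTEE FOR SECRETS WITHOUT A SWITCH

### A. Tracking a Reversible Automaton

Fix $W\ge3$ and consider lengths $n\le W$. Define two norms on functions on $\Sigma_\circ^n$:
$$\|g\|_W^2=\sum c_{\mathsf m}^2W^{2\deg\mathsf m},\qquad|g|_W=\sum|c_{\mathsf m}|(2W)^{\deg\mathsf m}.$$
We usually omit the subscript. The first norm defines Hilbert spaces $\mathcal H_n$ with $\mathcal H_{n+n'}=\mathcal H_n\otimes\mathcal H_{n'}$. Moreover,
$$|fg|\le|f|\,|g|,\qquad\|fg\|\le|f|\,\|g\|,\qquad|g|_W\le C\|g\|_{W^2}.\tag{6}$$
The first inequality is immediate. The second holds because multiplication by $X_{t,a}$ has operator norm at most $W+1$. The third is Cauchy–Schwarz, since $\sum_{\mathsf m}(2/W)^{2\deg\mathsf m}=(1+4|\Sigma|/W^2)^n$ is bounded.

Call a quantity *moderate* if it is at most $\exp(C\ln^CW)$, with $C$ independent of $n$ and $W$. The polynomials below may depend on $W$. A construction that gives a moderate $\|\cdot\|$ for every $W$ also gives a moderate $|\cdot|$ when it is run at $W^2$.

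For a function $F$ on $U\subseteq\Sigma_\circ^n$, let $\|F\|_U$ be the least norm of an extension to $\Sigma_\circ^n$. The least-norm extension depends linearly on $F$.

Let the events act on a finite set $Q$ by partial injections, and let $\circ$ act as the identity. Assume that the action is *counter-free*: a word that maps a subset onto itself fixes it pointwise. Write $\theta_w$ for the partial injection of a word $w$. For any partial injection $\theta$ of $Q$, let $\operatorname{rk}\theta$ be the size of its domain, and let
$$V_\theta=\{w\in\Sigma_\circ^n:\theta_w\supseteq\theta\}.$$

**Lemma 4 (Gluing).** There is a moderate $\gamma$ with the following property. For every family $\Theta$ of nonempty partial injections and every function $F$ on $U=\bigcup_{\theta\in\Theta}V_\theta$,
$$\|F\|_U\le\gamma\max_{\theta\in\Theta}\|F\|_{V_\theta}.$$

*Proof.* We prove the claim for families whose members have rank at least $r$, by downward induction on $r$. It is vacuous for $r=|Q|+1$. Assume it for $r+1$.

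Call $w$ *valid* if $\operatorname{rk}\theta_w\ge r$, and *ambiguous* if $\operatorname{rk}\theta_w>r$. The letters $I,J,I'$ denote $r$-element subsets of $Q$. We write $I\xrightarrow wI'$ if $\theta_w$ maps $I$ onto $I'$. A valid word that is not ambiguous has exactly one such pair.

*Step 1: Decomposition on ambiguous words.* For $\operatorname{rk}\theta>r$, we define linear operators $\Pi_\theta$ on $\mathcal H_n$, by downward induction on the rank. Let $\Pi_\theta g$ be the least-norm function that

- equals $g-\sum_{\theta'\supsetneq\theta}\Pi_{\theta'}g$ on $V_\theta$, and
- vanishes on every $V_{\theta''}$ with $\operatorname{rk}\theta''>r$ and $\theta''\not\subseteq\theta$.

For ambiguous $w$, these requirements give
$$(\Pi_\theta g)(w)=0\ \text{ unless }\theta\supseteq\theta_w,\qquad\sum_{\theta\supseteq\theta_w}(\Pi_\theta g)(w)=g(w).\tag{7}$$
The two requirements are compatible. Indeed, if $w\in V_\theta\cap V_{\theta''}$, then $\theta_w\supsetneq\theta$, and (7) for the operators already defined shows that the first prescribed value is zero. By the induction hypothesis, $\Pi_\theta$ has moderate norm. Also, $\Pi_\theta g$ depends only on the restriction of $g$ to $V_\theta$.

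*Step 2: Extending two-ended functions.* A function $F$ on the valid words is *two-ended of size* $\mu$ if there are $g_I,g'_I\in\mathcal H_n$ with $\sum_I(\|g_I\|^2+\|g'_I\|^2)\le\mu^2$ and
$$F(w)=g_I(w)+g'_{I'}(w)\quad\text{whenever }I\xrightarrow wI'.$$
Let $\kappa(n)$ be the least constant such that every such $F$ has an extension of norm at most $\kappa(n)\mu$. We claim that $\kappa(n)$ is moderate. Extension by zero gives $\kappa(1)=O(W)$.

For $n>1$, split words as $uv$, with lengths $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Consider pairs $\theta,\theta'$, each of rank greater than $r$, whose composition has rank at least $r$. For each pair, choose $I,I'$ such that the composition maps $I$ onto $I'$. Then $f_{\theta,\theta'}=g_I+g'_{I'}$ equals $F$ on $V_\theta\times V_{\theta'}$. Put
$$P=\sum_{\theta,\theta'}(\Pi_\theta\otimes\Pi_{\theta'})f_{\theta,\theta'} .$$
If $u,v$ are ambiguous and $uv$ is valid, then $P(uv)=F(uv)$. To see this, note that by (7) only the terms with $\theta\supseteq\theta_u$ and $\theta'\supseteq\theta_v$ contribute. In each of them $f_{\theta,\theta'}$ can be replaced by $f_{\theta_u,\theta_v}$, which has the same restriction to $V_\theta\times V_{\theta'}$. Then (7) evaluates the sum.

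For each $J$, put
$$a_J=\sum_{\operatorname{ran}\theta\supseteq J}(\Pi_\theta\otimes\mathrm{id})\,g_{\theta^{-1}(J)},\qquad a'_J=\sum_{\operatorname{dom}\theta\supseteq J}(\mathrm{id}\otimes\Pi_\theta)\,g'_{\theta(J)},$$
where $\theta$ has rank greater than $r$. Let $A_J$ be the set of ambiguous $u$ whose range contains $J$. Let $A'_J$ be the set of ambiguous $v$ whose domain contains $J$. By (7), if $u\in A_J$ and $I\xrightarrow uJ$, then $a_J(uv)=g_I(uv)$ for every $v$. The symmetric statement holds for $a'_J$. Hence $a_J+a'_J-P$ vanishes on $A_J\times A'_J$.

Project this function orthogonally, in the first tensor factor, onto the functions that vanish on $A_J$. Call the projection $h_J$ and the remainder $h'_J$. Then $h_J$ vanishes whenever $u\in A_J$, and $h'_J$ vanishes whenever $v\in A'_J$. Define
$$\begin{aligned}F_1(uv)&=(g_I+h_J-a_J)(uv)&&\text{if }I\xrightarrow uJ\text{, for arbitrary }v,\\F_2(uv)&=(g'_{I'}+h'_J-a'_J)(uv)&&\text{if }J\xrightarrow vI'\text{, for arbitrary }u.\end{aligned}$$
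The function $F_1$ is well defined: the expression is zero if $u$ is ambiguous, and otherwise $(I,J)$ is unique. The same holds for $F_2$. On valid words, $F=P+F_1+F_2$.

Expand $F_1$ in an orthonormal basis of $\mathcal H_{n_2}$. Each coefficient is a two-ended function of $u$, and the squared sizes sum to $\sum_I\|g_I\|^2+\sum_J\|h_J-a_J\|^2$. Extend each coefficient, and treat $F_2$ symmetrically. The functions $P,a_J,a'_J,h_J,h'_J$ have norms at most a moderate multiple of $\mu$. Therefore
$$\kappa(n)\le\gamma_0\,(1+\kappa(n_1)+\kappa(n_2))$$
with $\gamma_0$ moderate. The recursion has depth $\lceil\log_2n\rceil$, which proves the claim.

*Step 3: Tracking $r$ states.* Fix $J$, and put $t_I=\sum\Pi_\theta1$, summed over the $\theta$ of rank greater than $r$ that map $I$ onto $J$. For $I\xrightarrow wI'$, the expression $\mathbf 1[I'=J]-t_I(w)$ vanishes when $w$ is ambiguous, by (7). So it defines a two-ended function of moderate size. Add its extension to $t_I$. The result equals $\mathbf 1[I\xrightarrow wJ]$ on all words whose domain contains $I$, and we may take its norm $|\cdot|$ to be moderate.

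Next we recover the bijection as well as its image. In the transition graph on $r$-element sets, a run from $I$ changes strongly connected component a bounded number of times. Record the time, the current set and the letter at each change, together with the final set. This record determines $\theta_w|_I$. Indeed, two words between the same two sets of one component induce the same bijection, because a returning word completes each of them to a permutation, which must be the identity.

There are $n^{O(1)}$ possible records. A run cannot return to a component it has left, so it has a given possible record exactly when it shows the recorded sets and letters at the recorded times. The indicator of that event is a product of boundedly many variables and set indicators for prefixes. Hence, for each $\theta$ of rank $r$, there is $\phi_\theta$ with $|\phi_\theta|$ moderate and
$$\phi_\theta(w)=\mathbf 1[w\in V_\theta]\quad\text{whenever }\operatorname{dom}\theta_w\supseteq\operatorname{dom}\theta.$$

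*Step 4: Closing the induction.* Let all members of $\Theta$ have rank at least $r$. The ambiguous words of $U$ form the union of the $V_{\theta'}$ such that $\theta'$ has rank greater than $r$ and contains a member of $\Theta$. After subtracting an extension given by the induction hypothesis, we may assume that $F$ vanishes on these words.

Extend $F$ by zero to all valid words. For $\theta$ of rank $r$, let $f_\theta$ be the least-norm extension of $F|_{V_\theta}$. If $\theta\notin\Theta$, then $f_\theta=0$, because all words of $V_\theta\cap U$ are ambiguous. Now $F$ is two-ended, with $g_I=\sum_{\operatorname{dom}\theta=I}\phi_\theta f_\theta$ and $g'_I=0$. Inequality (6) and Step 2 finish the proof. ∎

### B. From Tracking to a Test

From now on $\mathcal L$ is temporal and has no switch. Write $x\sim_Rx'$ if $x\mathsf M=x'\mathsf M$, and $y\sim_Ly'$ if $\mathsf My=\mathsf My'$. Put
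$$\mathrm{Pre}_x=\{u:x\eta(u)\sim_Rx\},\qquad\mathrm{Suf}_y=\{v:\eta(v)y\sim_Ly\}.$$
These sets are closed under prefixes and under suffixes, respectively.

Right multiplication acts on each $\sim_R$-class by partial maps, and these maps are injective. Otherwise there are $x\ne x'$ in one class with $xm=x'm\sim_Rx$. Choosing $t,t'$ with $xmt=x$ and $xmt'=x'$ would give the switch $s=mt$, $s'=mt'$. The action is counter-free because $\mathcal L$ is temporal. The same statements hold on the left.

Define
$$K=\{k\in\Sigma^*:\ x\eta(k)y=xy\ \text{ for all }x,y\text{ with }k\in\mathrm{Pre}_x\mathrm{Suf}_y\}.$$
Call $U\subseteq\Sigma^*$ *detectable* if for all $n\le W$ there is a polynomial $f$ on $\Sigma_\circ^n$, with $|f|$ moderate, that is at least $1$ when the event word lies in $U$ and is $0$ otherwise. Sums and products show that finite unions and intersections of detectable sets are detectable. So is $UaU'$, by the polynomial $\sum_tf(w_{<t})X_{t,a}f'(w_{>t})$.

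**Lemma 5.** $K$ is detectable.

*Proof.* Fix $x,y$. Apply Lemma 4 to the $\sim_R$-class of $x$ and the rank-one maps with domain $\{x\}$. The corresponding sets $V_\theta$ are disjoint, and $x\eta(u)$ is constant on each. We obtain a map $\alpha$ into the span of this class in the monoid algebra $\mathbb R\mathsf M$. Its coordinates have moderate $|\cdot|$, and $\alpha(u)=x\eta(u)$ on $\mathrm{Pre}_x$. Symmetrically, there is $\beta$ with $\beta(v)=\eta(v)y$ on $\mathrm{Suf}_y$. Put
$$\delta_t=\alpha(w_{\le t})-\alpha(w_{<t})\eta(w_t),\qquad d_t=\sum_{i\le t}\|\delta_i\|_2^2,$$
where $\|\cdot\|_2$ is the Euclidean norm on $\mathbb R\mathsf M$.

If $w_{\le t}\in\mathrm{Pre}_x$, then $d_t=0$. Otherwise $d_t\ge1$, because at the first exit $\delta_i$ has a coordinate $-1$ outside the class. Define $d'_t$ symmetrically for $w_{\ge t}$ and $\mathrm{Suf}_y$. A word lies outside $\mathrm{Pre}_x\mathrm{Suf}_y$ exactly when $w_{\le t}\notin\mathrm{Pre}_x$ and $w_{\ge t}\notin\mathrm{Suf}_y$ for some $t$. Thus $\sum_td_td'_t$ detects the complement of $\mathrm{Pre}_x\mathrm{Suf}_y$.

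Now suppose that $w_{\le i}\in\mathrm{Pre}_x$ and $w_{>i}\in\mathrm{Suf}_y$. Then
$$\alpha(w)y-\sum_t\delta_t\,\beta(w_{>t})=x\eta(w)y.\tag{8}$$
Indeed, the terms with $t\le i$ vanish. The others equal $\alpha(w_{\le t})\beta(w_{>t})-\alpha(w_{<t})\beta(w_{\ge t})$, and they telescope.

The left side of (8) does not involve $i$. Let $f$ be its coordinate at $xy$. Then $f^2+\sum_td_td'_t$ detects the words that satisfy the condition in $K$ for the pair $(x,y)$. Multiply these polynomials over all pairs. ∎

**Lemma 6.** There are sets $U_1,\dots,U_m$, each a finite union of sets $Ka_1K\cdots a_\ell K$, such that $w\in\mathcal L$ exactly when the largest $j$ with $w\in U_j$ is odd. Here $U_0=\Sigma^*$.

*Proof.* Write $w\preceq w'$ if $w'$ arises from $w$ by repeatedly inserting factors from $K$. We establish four facts.

*(a) Deleting a factor $k\in K$ from a word $w\in\mathrm{Pre}_x$ changes neither its membership in $\mathrm{Pre}_x$ nor $x\eta(w)$.* Taking $y=1$ in the definition of $K$ shows that $x'\eta(k)=x'$ whenever $k\in\mathrm{Pre}_{x'}$, and (a) follows. The same holds for $\mathrm{Suf}_y$.

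*(b) $K$ is closed under insertion of words of $K$.* Let $uv,k\in K$, and split $ukv$ as a word of $\mathrm{Pre}_x\mathrm{Suf}_y$. Deleting $k$ preserves this membership and the value $x\eta(\cdot)y$. This follows from (a) if $k$ lies on one side of the split. If $k$ straddles the split, it follows from the definition of $K$ for the pair $(x\eta(u),\eta(v)y)$. Since $uv\in K$, the value is $xy$. As $\varepsilon\in K$, the words above $a_1\cdots a_\ell$ therefore form the set $Ka_1K\cdots a_\ell K$.

*(c) $\preceq$ is a well-quasi-order.* By Ramsey's theorem, every sufficiently long word has a factor $z_1z_2$, with $z_1,z_2$ nonempty and $\eta(z_1)=\eta(z_2)=e$ idempotent. Suppose $z_1z_2\in\mathrm{Pre}_x\mathrm{Suf}_y$. Then $z_1\in\mathrm{Pre}_x$ or $z_2\in\mathrm{Suf}_y$. In the first case, $(xe)e=xe$ and injectivity give $xe=x$. In the second, $ey=y$. So $z_1z_2\in K$.

Hence some finite set of nonempty words of $K$ is unavoidable, meaning that every long word has a factor in it. Insertion from a finite unavoidable set generates a well-quasi-order [21], and $\preceq$ contains that order.

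*(d) $\eta$ is eventually constant along every infinite sequence $w_0,w_1,\dots$ of single insertions.* Identify the positions of each word with their images in later words, so that all positions lie in one linear order.

Suppose that step $i$, from $uv$ to $w_i=ukv$, changes $\eta$. Then $k\notin\mathrm{Pre}_{\eta(u)}\mathrm{Suf}_{\eta(v)}$. So there are positions $p_i\le q_i$ inside $k$ such that, in $w_i$, the $\sim_R$-class of the prefix changes at $p_i$ and the $\sim_L$-class of the suffix changes at $q_i$.

If there are infinitely many such steps, pass to a subsequence along which both $p_i$ and $q_i$ are strictly monotone. No old position lies inside a newly inserted factor, so it is impossible that $p_i$ decreases while $q_i$ increases. By symmetry, assume that $p_i$ increases.

By a diagonal argument, we may also assume that, for each $j$, the prefix of $w_i$ through $p_j$ has a fixed value $x_j$ for all large $i$ in the subsequence. Since $x_{j'}\in x_j\mathsf M$ for $j'>j$, all these values are $\sim_R$-equivalent from some index $j$ on. Choose $i>j$ beyond which the value at $p_j$ has stabilized. Then choose $i'>i$ at which the value at $p_i$ has stabilized.

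The factor of $w_{i'}$ on $(p_j,p_i]$ lies in $\mathrm{Pre}_{x_j}$. By (a), so does the factor of $w_i$ on that interval. This contradicts the change of class at $p_i$ in $w_i$, and proves (d).

Now consider chains $w_1\preceq\dots\preceq w_j$ that start in $\mathcal L$ and alternate in membership. Let $U_j$ be the upward closure of their last words. By (c), $U_j$ has finitely many minimal words, so by (b) it has the stated form.

Each minimal word of $U_{j+1}$ lies above a minimal word of $U_j$ of opposite membership. If no $U_j$ were empty, König's lemma would give an infinite alternating chain, contrary to (d). Finally, a word of $U_j\setminus U_{j+1}$ has the same membership as any last word below it, and a word outside $U_1$ is not in $\mathcal L$. ∎

**Proposition 6.** Under an informative sensor, a temporal secret without a switch has $\Lambda_T\ge\exp(-\ln^CT)$.

*Proof.* Take $n=T+1$ and $W=\max(n,B,3)$. By Lemmas 5 and 6, each $U_j$ is detected by a polynomial $f_j$, with $f_0=1$. Let $A$ be a moderate bound on all $|f_j|$. It also bounds their values. In
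$$g=\sum_{j=0}^m(-1)^{j+1}(3A)^jf_j,$$
the last nonzero term exceeds in modulus the sum of the others by at least $1/2$. So $\sigma g\ge1/2$. Since $|g|$ is moderate, (3) gives the claim. ∎

## VI. EXAMPLES AND SHARPNESS

**Theorem 3.** Under Assumption 1, the following hold for every false-alarm sensor.

1. The secret $\Diamond a$ has $\Lambda_T=\Theta(1/T)$.
2. The secret $\neg b\,\mathsf U\,a$, over $\Sigma=\{a,b\}$, has $\Lambda_T=\exp(-\Theta(T^{1/4}))$.
3. For each $\epsilon>0$, some temporal secret has $\Lambda_T\le\exp(-T^{1/2-\epsilon})$.
4. Some temporal secret without a switch has $\Lambda_T=O(T^{-k})$ for every $k$.

For a miss-only sensor with $p>1/2$ and $\Sigma=\{a,b\}$, the secret $\Sigma^*aa\Sigma^*$ has $\Lambda_T=\Theta(1/T)$.

Part 4 shows that the quasi-polynomial bound in Theorem 1 cannot be made polynomial.

### A. Two Secrets with Rate $1/T$

The upper bounds follow from Proposition 1. For $\Sigma^*aa\Sigma^*$, take $z=ab$ and $u=a$ there.

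For the lower bounds, suppose that $Z_T=\mathbf 1[N>0]$ for an integer count $0\le N\le T+1$. Suppose also that, given the states, $\hat N$ is unbiased with variance $O(T)$. Put $V=2\hat N-1$ and $\mu=\mathbb E|2N-1|\ge1$. Then $\mathbb E[\sigma V]=\mu$ and $\mathbb EV^2\le CT\mu$, so (2) gives $\Lambda_T\ge c/T$.

For $\Diamond a$, use $\hat N=\sum_t\hat a(O_t)$. For the number of factors $aa$, apply
$$\hat N=p^{-2}\sum_{i<j}\mathbf 1[\tilde w_i=\tilde w_j=a]\,(1-1/p)^{j-i-1}$$
to the detected word $\tilde w$. This is unbiased, since each intervening event contributes a factor of mean $1-p+p(1-1/p)=0$. As $|1-1/p|<1$, changing one detection changes $\hat N$ by $O(1)$. The Efron–Stein inequality then bounds the variance by $O(T)$. ∎

### B. A Single Until

Proposition 2 gives the upper bound. For the lower bound, divide time into $m=\lceil T^{1/4}\rceil$ intervals of length at most $n=\Theta(T^{3/4})$. Let $q_j$ be the probability that the first event falls in interval $j$.

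If $\sum_jq_j<1/4$, then $\Pr(Z_T=1)<1/4$, and the leakage is at least a constant. Otherwise choose $j$ maximizing $4^{-j}q_j$. Then $\sum_{i<j}q_i\le q_j/3$ and $q_j\ge4^{-m-1}$. With $t,t'$ ranging over interval $j$, put
$$G(z)=\sum_t(X_{t,a}-X_{t,b})\prod_{t'<t}\big(1+(z-1)(X_{t',a}+X_{t',b})\big).$$
The coefficients of $G$ list the events of that interval, with $+1$ for $a$ and $-1$ for $b$. So $D(z)=\mathbb E[\sigma G(z)]$ has coefficients of modulus at most $4q_j/3$, and $D(0)\ge2q_j/3$.

Borwein and Erdélyi [22, Cor. 3.2] show that a polynomial with constant term $1$ and coefficients bounded by $2$ has modulus at least $e^{-C/\ell}$ somewhere on every arc of length $\ell$ of the unit circle. Hence $|D(e^{i\varphi})|\ge\frac23q_je^{-Cn^{1/3}}$ for some $|\varphi|\le n^{-1/3}$.

For real $y$, we have $|1+(e^{i\varphi}-1)y|^2=1+2y(y-1)(1-\cos\varphi)$. The unbiased estimate of $G(e^{i\varphi})$ is therefore bounded by $Cn\,e^{Cn^{1/3}}$. By (2), $\Lambda_T\ge e^{-C(m+n^{1/3})}\ge e^{-CT^{1/4}}$. ∎

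### C. Approaching the Exponent $1/2$

Fix $h$, and use the events $a,b,\#_1,\dots,\#_h$. A word has level-0 value $1$ if it starts with $a$, and $0$ otherwise. Its level-$i$ value is the NOR of the level-$(i-1)$ values of the pieces obtained by cutting at $\#_i$. The secret is the level-$h$ value. It is first-order definable, hence temporal.

Consider the read-once formula with $h$ layers of NOR gates, top fan-in $N$, and all other fan-ins $N^2$. It has $n=N^{2h-1}$ inputs. Sherstov [23] proved that the least degree of a polynomial that agrees with it in sign is $d=\Omega(N^{h-1})$. By linear programming duality, there are distributions on its true inputs and on its false inputs that agree on every set of fewer than $d$ coordinates.

Draw an input from one of these distributions. Encode each bit with the two schedule distributions of Proposition 2 for $\neg b\,\mathsf U\,a$, and insert the separators. With $O(\ln^4n)$ slots per bit, the two observation laws of a bit have total variation distance at most $1/n$.

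The observations can thus be simulated by revealing each bit independently with probability $1/n$. Nothing is learned unless at least $d$ bits are revealed, which has probability at most $\binom ndn^{-d}\le1/d!$. By Lemma 2, $\Lambda_T\le2/d!$ for $T\ge Cn\ln^4n$. Since $(h-1)/(2h-1)\to1/2$, part 3 follows. ∎

### D. A Superpolynomial Rate Without a Switch

Let three events act on $\{1,2,3\}$ by the partial injections
$$a:1\mapsto2,\ 2\mapsto3;\qquad b:1\mapsto1,\ 3\mapsto2;\qquad c:3\mapsto1 .$$
Let $\mathcal L$ be the set of *loops*, that is, words leading from $1$ to $1$. With a sink added, this automaton is minimal. So $\mathsf M$ consists of partial injections, which rules out a switch. No nonempty word maps a set of two or more states onto itself, so $\mathcal L$ is temporal.

First allow events to occur at arbitrary distinct rational times. Expand a timed word formally as the product of the factors $1+\xi_{e,t}$, one for each event $e$ at time $t$.

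Up to terms of higher degree, each $\xi_{e,t}$ is a linear combination of loops placed arbitrarily near $t$. For $b$, use $b-\varepsilon$. For $a$, use the following combination on five common times:
$$aabac\;-\;aa{\circ}{\circ}c\;-\;{\circ}{\circ}b{\circ}{\circ}\;+\;\varepsilon.$$
For $c$, subtract two such combinations from $aac-\varepsilon$. Concatenation gives the same statement for every monomial.

Fix $k$. Eliminating terms degree by degree, we find finitely many timed loops $h$ and numbers $c_h$ such that
$$(a-\varepsilon)-\sum_hc_h(h-\varepsilon)\tag{9}$$
has only terms of degree greater than $k$.

Only finitely many times occur in (9). Replace each by $N$ slots, and place its event, if any, uniformly among them. Each timed word becomes a block. Its likelihood ratio against the idle block is the formal product above, with $\|\xi_{e,t}\|_{L^2}=O(N^{-1/2})$. So the observation measure of (9) has norm $O(N^{-k/2})$. We write $\approx$ for equality of observation measures up to this error.

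Use the notation of Lemma 3, with $N$ blocks, idle background, and the special block as a subscript. Averaging (9) over positions gives
$$[1]_a-[0]\approx\sum_hc_h([1]_h-[0]).$$
Interpolation at $0,R,\dots,kR$ gives $f(1)-f(0)=\sum_i\lambda_if(iR)$ for $\deg f\le k$, with $\|\lambda\|_1\to0$ as $R\to\infty$. By Lemma 3, $[1]_h-[0]\approx\sum_i\lambda_i[iR]_h$. Fixing a large integer $R$, we obtain
$$[1]_a\approx\mathbf 1+\nu^+-\nu^-,$$
where $\nu^\pm$ are nonnegative measures on loops and $\nu^-$ has mass at most $1/2$.

Multiply on the left by $(\nu^-)^j$, pad with idle stages, and sum over $0\le j<N$. The remainder $(\nu^-)^N$ is negligible, so
$$\sum_j(\nu^-)^j[1]_a\approx\mathbf 1+\sum_j(\nu^-)^j\nu^+ .$$
The left side is supported on words leading to state $2$, and the right side on loops. Both have mass at least one and use $O(N^3)$ slots. Lemma 2 gives $\Lambda_T=O(T^{-k/6})$, and $k$ was arbitrary. ∎

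## VII. CONCLUSION

For an agent that can wait, the protection offered by sensor noise is governed by algebraic properties of the secret. Missed detections hide exactly the non-unary secrets. False alarms hide every secret, but hiding faster than quasi-polynomially requires a switch or modular counting, and exponentially fast hiding requires modular counting. The lower bounds apply to every policy that a method such as [1] can return, whatever its memory or reward constraint.

Exact rates within the first two classes of Theorem 1 remain open in general. It also remains to treat reward constraints in the constructions, secrets that depend on the positions of empty labels, and agents that cannot fully control their events.
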